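# How Often Must Boltzmann Exploration Be Interrupted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost Boltzmann Exploration (ABE), due to Gupta, Kong, Srikant and Wang, obtains $O(\ln^{1+\alpha}T)$ regret by interrupting Boltzmann exploration with about $\log_2T$ phases of pure exploration. We determine how many interruptions are necessary. The phases and the learning rate may depend arbitrarily on the data, provided the rate does not fall between phases. For $0<\alpha<1$, on every Bernoulli instance with a unique best arm and at least three arms, the answer is $(1+o(1))\ln\ln\ln T/\ln(1+\alpha)$. This is one case of a law for general regret targets. For logarithmic regret we find the exact trade-off: with $c\ln\ln T$ phases, a unique second-best arm costs its Lai–Robbins price, and every worse arm costs $c(e^{1/c}-1)$ times its price. We also determine what is possible with no interruptions. In particular, a nondecreasing learning rate attains the Lai–Robbins bound for two arms.

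## 1 Introduction

Boltzmann exploration plays arm $k$ in round $t$ with probability

$$p_k(t)\propto e^{\eta_t\hat\mu_k},\tag{1}$$

where $\hat\mu_k$ is the arm's empirical mean and $\eta_t$ is a learning rate, usually raised over time. Cesa-Bianchi et al. (2017) showed that monotone rates fixed in advance are suboptimal. They also observed that the data-dependent rate of Singh et al. (2000) can have nearly linear regret. Gupta et al. (2019) kept a rising rate and inserted a short exploration phase each time $t$ doubles. Their algorithm, ABE, has regret $O(\ln^{1+\alpha}T)$, including under graph-structured feedback. Vakili et al. (2013) had used scheduled exploration with greedy play.

The total amount of exploration cannot shrink much, since Lai and Robbins (1985) require order $\ln T$ pulls of every arm. The number of interruptions, however, could be far smaller than $\log_2T$. It measures how close to monotone Boltzmann exploration a good algorithm can be.

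The nearest results concern restarts and batches. Besson and Kaufmann (2018) showed that restarts at doubly exponential times preserve logarithmic regret. Jin et al. (2021) showed that an anytime batched algorithm cannot be asymptotically optimal with $O(\ln\ln T)$ batches, and that slightly more batches suffice. Their lower bound does not cover our setting, because Boltzmann play is fully sequential and explores between phases. Indeed, we will see that two arms need no phases at all.

We address three questions.

1. How many phases does a given regret guarantee require?
2. What is the best regret with no phases?
3. Does graph-structured feedback change the answer?

Let $\Delta_2$ and $\Delta_K$ be the smallest and largest positive gaps, and put $\rho=1-\Delta_2/\Delta_K$. Our results are the following.

1. **No phases.** The rate $\eta_t=\sqrt{\min_k\tau_k}$, where $\tau_k$ counts pulls, has regret $O(T^\rho\ln^2T)$. No nondecreasing rate improves the exponent, and for $K\ge3$ none has regret $o(\ln^2T)$. For $K=2$, a nondecreasing rate attains the Lai–Robbins bound (Corollary 1, Theorems 4 and 5).

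2. **General targets.** For superlinear $h$ below these barriers, regret $O(h(\ln T))$ needs as many phases as $h$ needs iterations to reach $\ln T$ (Theorems 1 and 3). Up to a factor $1+o(1)$:

   | Regret | Phases necessary and sufficient |
   |---|---|
   | $O(\ln T\ln\ln T)$ | $\ln\ln T/\ln\ln\ln T$ |
   | $O(\ln^{1+\alpha}T)$ | $\ln\ln\ln T/\ln(1+\alpha)$ |
   | $O(T^a)$, $0<a<\rho$ | $\log^*T$ |

3. **Logarithmic regret.** When the second-best arm is unique, we find the optimal regret constant for every budget of $c\ln\ln T$ phases (Theorems 2 and 3).

4. **Graphs.** ABE keeps its guarantee on every undirected graph with only $\ln\ln\ln T/\ln(1+\alpha)$ phases. For distinct means, this is optimal whenever the two best arms leave some arm unobserved (Theorem 6).

## 2 Algorithms

### 2.1 Stochastic MAB Problem

There are $K$ Bernoulli arms. For the analysis we label them so that $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Let $\Delta_k=\mu_1-\mu_k$, let $\tau_k(T)$ be the number of pulls of arm $k$ by time $T$, and let $R(T)=\sum_k\Delta_k\tau_k(T)$. Write $d$ for the Bernoulli Kullback–Leibler divergence and

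$$w_k=\Delta_k/d(\mu_k,\mu_1)$$

for the Lai–Robbins price of arm $k$. The horizon is unknown. Constants may depend on the instance and on the algorithm's parameters.

An algorithm first pulls each arm once. Using the past and its own randomness, it then declares each round to be one of two kinds.

- In a *Boltzmann round* it chooses $\eta_t\in[0,\infty]$ and samples from (1). Rate $\infty$ means a uniform choice among the empirically best arms.
- In a *free round* it pulls any arm it likes.

A *phase starts* at the first round of each maximal block of free rounds. A phase also starts at $t$ if rounds $t-1$ and $t$ are Boltzmann rounds and $\eta_t<\eta_{t-1}$. Let $\Phi(T)$ count the phases started by time $T$.

The algorithm is *almost Boltzmann* if its free rounds have density zero almost surely. ABE is almost Boltzmann, with $\Phi(T)=\log_2T+O(1)$. So is every rule of the form (1), monotone or not.

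To exclude algorithms tailored to one instance, we call an algorithm *sound* if on every instance $\mathbb E R(T)=O(T^\zeta)$ for some $\zeta<1$, which may depend on the instance. It is *consistent* if this holds for every $\zeta>0$.

A *target* is a function $h$ on $[1,\infty)$ for which $h(x)/x$ is at least $2$, nondecreasing and unbounded. With $h^j$ denoting the $j$-th iterate, put

$$h^*(x)=\min\{j\ge0:h^j(1)>x\}.$$

Two targets that agree for large $x$ have the same $h^*$ up to $O(1)$, so we specify targets only for large $x$. The table above corresponds to $x\ln x$, $x^{1+\alpha}$ and $e^{ax}$.

### 2.2 Sparse ABE

The *leader* $b$ and the *runner-up* $r$ are the arms with the highest and second-highest empirical means, with ties broken by index. The *evidence* against an arm $k\ne b$ is

$$E_k=\tau_k\,d(\hat\mu_k,\hat\mu_b).$$

Our first algorithm follows one principle: *interrupt only when the evidence against some arm runs out, and then collect enough to last a long time.*

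Fix $\theta\in(0,1)$ and levels $1\le\ell_0<\ell_1<\cdots$ tending to infinity. Let $\ell(t)$ be the first level above $\ln t$. There are two versions.

- In the *basic* version, every non-leader has quota $\ell(t)/\theta$.
- In the *thrifty* version, the runner-up's quota is lowered to $(\ln t)/\theta$.

**Algorithm 1 (Sparse ABE).** Here $t$ is always the index of the next round.

1. Pull each arm once and set $\eta=0$.
2. Repeat:
   - If $E_k\ge\ln t$ for all $k\neq b$, set $\eta\leftarrow\max\{\eta,\ \theta E_r/(\hat\mu_b-\hat\mu_r)\}$ and play a Boltzmann round at rate $\eta$.
   - Otherwise start a phase and set $\eta\leftarrow0$. While some non-leader has evidence below its quota, make a *sweep*: pull the leader and every such arm once.

The test $E_k\ge\ln t$ is modeled on DMED (Honda and Takemura, 2010). Sampling with odds exponential in the evidence is the idea behind MED (Honda and Takemura, 2011) and Maillard sampling (Bian and Jun, 2022).

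### 2.3 Boltzmann Exploration without Phases

The next two rules use only Boltzmann rounds and never lower the rate.

**Algorithm 2.** Use $\eta_t=\sqrt{\min_k\tau_k}$.

This applies to all arms the square-root scaling that Cesa-Bianchi et al. (2017) apply to each arm separately.

**Algorithm 3 (two arms).** Before each round, record the candidate $\sqrt{\min(\tau_1,\tau_2)}$. If $\hat\mu_r<\hat\mu_b$ and $\tau_b\ge\tau_r^2$, also record

$$\min\{\tau_r^{3/2},\ E_r/(\hat\mu_b-\hat\mu_r)\}.$$

Let $\eta_t$ be the largest candidate recorded so far.

### 2.4 Graph-Structured Feedback

In this model a pull also reveals independent rewards of the arm's neighbors in a fixed undirected graph $G$. Empirical means use all observations. Gupta et al. find a maximal independent set $\xi$ by repeatedly pulling an unobserved arm. Its size is at most the independence number $\beta(G)$. We change only their schedule.

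**Algorithm 4.** Let $x_j=\exp((1+\alpha)^j+j)$ for $j\ge1$. At time $\lceil e^{x_j}\rceil$, unless a phase is still running, start a phase that pulls each arm of $\xi$ exactly $\lceil x_j^{1+\alpha}\rceil$ times. In all other rounds use (1) with $\eta_t=\sqrt t$.

## 3 Analysis

We prove the lower bounds first and then match them. Feedback is of bandit type until Section 3.4.

We draw each arm's reward sequence in advance, and write $\hat\mu_{k,n}$ for the mean of its first $n$ entries. In every round, $p_k(t)$ is the conditional probability of pulling $k$. We use the maximal form of Hoeffding's inequality:

$$\mathbb P(\exists m\ge n:\ |\hat\mu_{k,m}-\mu_k|\ge\epsilon)\le2e^{-2n\epsilon^2}.\tag{2}$$

### 3.1 Lower Bounds

Throughout this subsection the algorithm is sound and almost Boltzmann. Our starting point is an almost-sure form of the Lai–Robbins argument.

**Lemma 1.** *There is a constant $\gamma>0$ such that, almost surely, $\liminf_T\tau_k(T)/\ln T>\gamma$ for all $k\ne1$. For a consistent algorithm this limit inferior is at least $1/d(\mu_k,\mu_1)$. All empirical means converge almost surely to the true means.*

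*Proof.* Obtain an instance $\nu$ by raising $\mu_k$ to some $\mu'\in(\mu_1,1)$. Its regret is $O(T^\zeta)$ with $\zeta<1$, so $\mathbb P_\nu(\tau_k(T)\le T/2)=O(T^{\zeta-1})$. Let $\Lambda_n$ be the log-likelihood ratio of $\mu$ to $\nu$ on the first $n$ rewards of arm $k$. For $0<\epsilon<1-\zeta$, a change of measure gives

$$\mathbb P\big(\tau_k(T)\le T/2,\ \Lambda_{\tau_k(T)}\le(1-\zeta-\epsilon)\ln T\big)=O(T^{-\epsilon}).$$

Apply Borel–Cantelli along powers of two. Since $\Lambda_n/n\to d(\mu_k,\mu')$, we obtain $\liminf\tau_k(T)/\ln T\ge(1-\zeta)/d(\mu_k,\mu')$. Under consistency, let $\zeta\downarrow0$ and $\mu'\downarrow\mu_1$. Arm 1 is also pulled infinitely often, since otherwise the expected regret would be linear. ∎

Call round $t$ *quiet* if no phase starts in $(t/4,t]$. Low regret forces a high learning rate in quiet rounds.

**Lemma 2.** *Suppose $\mathbb ER(T)=O(T^a)$ with $0<a<1$. Almost surely, every sufficiently late quiet round $t$ is a Boltzmann round with*

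$$\eta_t\ge(1-a-o(1))\,\frac{\ln t}{\Delta_2}.$$

*Proof.* The sum $\sum_{s\le t}p_2(s)$ has expectation $\mathbb E\tau_2(t)=O(t^a)$. By Markov's inequality and Borel–Cantelli along powers of two, it is almost surely at most $t^{a+o(1)}$.

Let $t$ be quiet and large. A free round in $(t/2,t]$ would belong to a block begun by time $t/4$, contradicting density zero. So every $s\in(t/2,t]$ is a Boltzmann round with $\eta_s\le\eta_t$. By Lemma 1, $p_2(s)\ge K^{-1}e^{-\eta_t(\Delta_2+o(1))}$. Summing over $s$ gives $e^{-\eta_t(\Delta_2+o(1))}\le t^{a-1+o(1)}$. ∎

Let $t^+$ be the first phase start after $t$, or $\infty$ if there is none. An arm worse than arm 2 starves in quiet rounds, so its samples must be collected in advance.

**Lemma 3.** *Suppose $\mathbb ER(T)=O(T^a)$ with $0<a<1-\Delta_2/\Delta_k$. Let $\gamma>0$ satisfy $\liminf\tau_k(T)/\ln T>\gamma$ almost surely. Then, almost surely,*

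$$\tau_k(4t)\ge\gamma\ln t^+\quad\text{for all large }t.$$

*Proof.* By Lemma 2, there is $\delta>0$ such that late quiet rounds $s$ satisfy

$$p_k(s)\le e^{-\eta_s(\Delta_k-o(1))}\le s^{-1-\delta}.$$

By the conditional Borel–Cantelli lemma, arm $k$ is pulled in only finitely many quiet rounds. All rounds in $(4t,t^+)$ are quiet. Hence, for large $t$, we have $t^+<\infty$ and $\tau_k(4t)\ge\tau_k(t^+-1)\ge\gamma\ln t^+$. ∎

Lemma 3 says nothing when all suboptimal arms are tied. In that case sampling noise separates them. Call a pull of arm 2 or 3 *$v$-trailing* if, just before it, that arm's empirical mean is at least $1/v$ below the other's.

**Lemma 4.** *Let $\mu_2=\mu_3$ and $\delta>0$. There is a constant $B$ with the following property for all large $n$. With probability at least $1-\delta$, among the pulls numbered $n+1,\dots,Bn$ of arms 2 and 3, at least $n$ are $\sqrt{Bn}$-trailing.*

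*Proof.* Fix $z\ge1$. Let $q_n$ be the probability that a centered Bernoulli$(\mu_2)$ random walk is at most $-(4z+3)\sqrt n$ at all steps $n,\dots,2n$. By Donsker's theorem, $q_n\to q>0$. Put $I=\lceil z/q\rceil$, $B=3^I$ and $n_i=3^in$.

Let $\sigma_i$ be the first time both arms have at least $n_i$ pulls. It is finite by Lemma 1. The arm $k$ pulled at $\sigma_i$ then has exactly $n_i$ pulls. Call the other arm $k'$, and define two events.

- $D_i$: the next $2n_i$ rewards of arm $k$ satisfy the event defining $q_{n_i}$.
- $G_i$: $\hat\mu_{k,n_i}\le\mu_2+z/\sqrt{n_i}$, and $\hat\mu_{k',m}\ge\mu_2-z/\sqrt{n_i}$ for all $m\ge n_i$.

Given the history at $\sigma_i$, the event $D_i$ has probability $q_{n_i}$. It is conditionally independent of $G_i$, which involves no unread reward of arm $k$. Also, $D_i$ is determined by time $\sigma_{i+1}$, and $\mathbb P(G_i^c)\le4e^{-2z^2}$ by (2). So the probability that $D_i\cap G_i$ fails for all $0\le i<I$ is at most

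$$\prod_{i<I}(1-q_{n_i})+4e^{-2z^2}\sum_{i<I}q_{n_i}\le e^{-z}+4(z+1)e^{-2z^2}+o(1).$$

Choose $z$ to make this less than $\delta$.

On $D_i\cap G_i$, for $2n_i\le m<3n_i$,

$$\hat\mu_{k,m}-\mu_2\le-\frac{3(z+1)\sqrt{n_i}}m\le-\frac{z+1}{\sqrt{n_i}}.$$

The $n_i$ pulls of arm $k$ made at these counts come after $\sigma_i$, so they are $\sqrt{n_i}$-trailing. ∎

We call a target $h$ *subcritical* for the instance if either

- $h(x)=O(e^{ax})$ for some $0<a<\rho$, or
- $K\ge3$ and $h(x)=o(x^2)$.

In both cases, the next phase cannot be far away.

**Lemma 5.** *Suppose $h$ is subcritical and $\mathbb ER(T)=O(h(\ln T))$. For every $\delta>0$ there is $A\ge1$ with*

$$\limsup_{t\to\infty}\mathbb P\big(\ln t^+>A\,h(2\ln t)\big)\le2\delta.$$

*Proof.* If $\rho>0$, Lemma 3 applies to arm $K$. The claim follows from Markov's inequality for $\tau_K(4t)$.

If $\rho=0$, then $\mu_2=\mu_3$ and $h(x)=o(x^2)$. Let $Y_v$ count the $v$-trailing pulls made in Boltzmann rounds $s$ with $\eta_s\ge\ln s$. In such a round, a $v$-trailing pull has probability at most $s^{-1/v}(p_2(s)+p_3(s))$. With $F(x)=\mathbb E[\tau_2(e^x)+\tau_3(e^x)]=o(x^2)$, we get

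$$\mathbb EY_v\le\frac1v\int_0^\infty e^{-x/v}F(x)\,dx=o(v^2).\tag{3}$$

Take $n=\lceil A_0h(2\ln t)\rceil$, with $A_0$ so large that $\tau_2(4t),\tau_3(4t)\le n$ with probability at least $1-\delta$. Suppose this event and the event of Lemma 4 hold, and that $\ln t^+>Bn/\gamma$.

Outside an event of probability $o(1)$, Lemma 1 then places the pulls numbered $n+1,\dots,Bn$ of both arms in $(4t,t^+)$. These rounds are quiet. Outside another event of probability $o(1)$, Lemma 2 with $a<1-\Delta_2$ gives $\eta_s\ge\ln s$ in all of them. Hence $Y_{\sqrt{Bn}}\ge n$, which has probability $o(1)$ by (3). ∎

Counting disjoint intervals now gives the general bound.

**Theorem 1.** *If $h$ is subcritical and $\mathbb ER(T)=O(h(\ln T))$, then*

$$\mathbb E\Phi(T)\ge(1-o(1))\,h^*(\ln T).$$

*Proof.* Take $A$ from Lemma 5, and set $y_0=1$ and $y_{j+1}=Ah(2y_j)$. The interval $(e^{y_j},e^{y_{j+1}}]$ contains a phase start with probability at least $1-2\delta-o(1)$. Thus $\mathbb E\Phi(e^{y_j})\ge(1-2\delta-o(1))j$.

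Since $Ch(x)\le h(Cx)$ for $C\ge1$, induction gives, for fixed $m$ and large $j$,

$$y_{j+m}\le h^m\big((2A)^my_j\big)\le h^{m+1}(y_j).$$

So $h^*(y_{j+m})\le h^*(y_j)+m+1$. As $m$ is arbitrary, $h^*(y_j)\le(1+o(1))j$. Choose $j$ with $y_j\le\ln T<y_{j+1}$ and let $\delta\downarrow0$. ∎

**Corollary 1.** *If $\mathbb E\Phi(T)$ is bounded, then the expected regret is not $O(T^a)$ for any $0<a<\rho$. If also $K\ge3$, it is not $o(\ln^2T)$.*

*Proof.* For the first claim use $h(x)=e^{ax}$. For the second, if $f(x)=\mathbb ER(e^x)=o(x^2)$, use the subcritical target $h(x)=x\sup_{1\le y\le x}\max\{f(y)/y,2\sqrt y\}$. ∎

At logarithmic regret, averaging Lemma 3 over time gives an exact constant.

**Theorem 2.** *Let $K\ge3$, $\mu_2>\mu_3$ and $c>0$. A consistent algorithm with $\mathbb E\Phi(T)\le(c+o(1))\ln\ln T$ satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\ln T}\ \ge\ \Gamma(c):=w_2+c\,(e^{1/c}-1)\sum_{k\ge3}w_k.$$

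*Proof.* Put $W=\sum_{k\ge3}w_k$, $u=\ln\ln t$ and $u^+=\ln\ln t^+$. Fix $\delta>0$. By Lemmas 1 and 3, there is an almost surely finite $u_0\ge0$ such that

$$\frac{R(4t)}{\ln t}\ge(1-\delta)\big(w_2+We^{u^+-u}\big)\qquad(u\ge u_0).\tag{4}$$

Let $U=\ln\ln T$ and $V=(U-u_0)_+$. The phase starts cut $[u_0,U]$ into at most $\Phi(T)+1$ intervals. On an interval of length $l$, the integral of $e^{u^+-u}$ is at least $e^l-1$.

The function $\Psi(m,V)=m(e^{V/m}-1)$ is jointly convex, homogeneous of degree one and nonincreasing in $m$. Applying Jensen's inequality first to the intervals and then to the expectation gives

$$\mathbb E\int_{[u_0,U]}e^{u^+-u}\,du\ \ge\ \Psi\big(\mathbb E\Phi(T)+1,\ \mathbb EV\big)\ \ge\ \big(c(e^{1/c}-1)-o(1)\big)U,$$

because $\mathbb EV/U\to1$. By (4), the average of $\mathbb ER(4t)/\ln t$ over $u\in[0,U]$ is at least $(1-\delta)\Gamma(c)-o(1)$. Let $U\to\infty$ and then $\delta\downarrow0$. ∎

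### 3.2 Analysis of Algorithm 1

Fix $0<\epsilon<\min\{\Delta_2/4,\mu_K,1-\mu_1\}$, and put

$$d_k^-=d(\mu_k+\epsilon,\mu_1-\epsilon),\qquad d_k^+=d(\mu_k-\epsilon,\mu_1+\epsilon),\qquad y=\mu_2+\epsilon.$$

Let $L\ge1$ be the least integer with $|\hat\mu_{k,n}-\mu_k|\le\epsilon$ for all $k$ and all $n>L$. An arm is *settled* once $\tau_k>L$. Let

$$M=\sup_n\ n\,d(\hat\mu_{1,n},y)\,\mathbf 1\{\hat\mu_{1,n}\le y\}.$$

These two variables control all unlucky samples.

**Lemma 6.** *$L$ has a geometric tail, and $\mathbb Ee^{pM}<\infty$ for some $p>1$.*

*Proof.* The first claim follows from (2). For $x\le y$ we have $d(x,\mu_1)\ge d(x,y)+d(y,\mu_1)$ and $d(x,y)\le d(0,y)$. Hence $d(x,\mu_1)\ge q\,d(x,y)+g$, where $g=d(y,\mu_1)/2$ and $q=1+g/d(0,y)>1$. Chernoff's bound gives $\mathbb P(M>z)\le\sum_ne^{-qz-gn}$ for $z>0$. ∎

Write $\mathbb E'$ for expectation given the reward sequences and the levels. This fixes $L$ and $M$ and leaves the sampling rule (1) unchanged.

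A *step* is a sweep or a Boltzmann round. It is *good* if, at its start, arm 1 is settled and is the leader, and *bad* otherwise. In a good step, every settled arm $k\ne1$ has

$$\tau_kd_k^-\le E_k\le\tau_kd_k^+.\tag{5}$$

**Lemma 7.** *In both versions, the number of bad steps has $\mathbb E'$-expectation $O(e^M+L)$, and*

$$\mathbb E'R(T)=O(e^M+L+\ell(T)).$$

*If $\ell(T)=o(T)$, the algorithm is almost Boltzmann.*

*Proof.* Each step pulls the leader with probability at least $1/K$. After initialization, unsettled arms are pulled at most $KL$ times. So the expected number of steps with an unsettled leader is at most $K^2L$.

If the leader is settled and suboptimal, then $\hat\mu_1\le\hat\mu_b\le y$. Thus arm 1 is unsettled and $E_1\le M$. After time $e^M$, each such step is a sweep that pulls arm 1. There are therefore at most $e^M+L$ such steps.

Up to time $T$, a good sweep pulls a settled arm $k\ne1$ only if $\tau_k<\ell(T)/(\theta d_k^-)$. Every good sweep pulls some suboptimal arm, so there are $O(L+\ell(T))$ of them. This also proves the last claim.

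In a good Boltzmann round, $p_r\le e^{-\theta E_r}$. This is at most $1/T$ if $r$ is settled and $\tau_r\ge\ln T/(\theta d_r^-)$. So these rounds contain $O(L+\ln T)$ expected pulls of the runner-up. No other non-leader is more likely to be pulled than the runner-up. ∎

For the rest of this subsection, take $\epsilon$ so small that

$$\theta':=\theta\,\frac{\Delta_2+2\epsilon}{\Delta_2-2\epsilon}\,\max_{k\ne1}\frac{d_k^+}{d_k^-}<1,$$

and that $2\epsilon<\mu_2-\mu_3$ whenever $\mu_2>\mu_3$.

Call a step *early* if some arm is unsettled at its start, and *late* otherwise. Put $T_0=\exp(L\,d(0,\mu_1+\epsilon))$. In a good step, an unsettled arm has $E_k\le\ln T_0$. Each good early step after $T_0$ is therefore a sweep that pulls an unsettled arm. Hence

$$\text{at most }KL\text{ good early steps start after }T_0.\tag{6}$$

We can now charge nearly every phase to a level.

**Lemma 8.** *For the basic version, and for the thrifty version when $\mu_2>\mu_3$,*

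$$\mathbb E\Phi(T)\le\#\{j:\ell_j\le\ln T\}+O(1).$$

*Proof.* If a phase starts by time $T_0$ with a good sweep, that sweep pulls an arm with $E_k<\ln T_0$. By (5), this happens $O(L)$ times. Together with (6) and Lemma 7, this shows that $O(1)$ phases begin with an early sweep in expectation.

All but one of the remaining phases follow a phase that ended with every arm settled. Consider such a phase, triggered at time $t$ by arm $k$. Let $s$ be the first round after the preceding phase. At time $s$, arm $k$ met its quota $Q$, so (5) gives

$$Q\le\tau_k(t-1)\,d_k^+<\frac{d_k^+}{d_k^-}\ln t\le\frac{\theta'}\theta\ln t.$$

If $Q=\ell(s)/\theta$, a level lies in $(\ln s,\ln t)$. These intervals are disjoint for different phases.

Otherwise the version is thrifty, $k=2$ and $s<t^{\theta'}$. The rate was reset in the preceding phase. Throughout $[s,t)$ we therefore have

$$\eta\le\frac{\theta\,(d_2^+/d_2^-)\ln t}{\Delta_2-2\epsilon},\qquad\text{and so}\qquad p_2\ge t^{-\theta'}/K.$$

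Thus $\sum_{u<t}p_2(u)\ge(t^{1-\theta'}-1)/K$, while $\tau_2(t-1)<\ln t/d_2^-$. The process $\exp(\frac12\sum_{u\le t}p_2(u)-\tau_2(t))$ is a supermartingale. So this event has probability at most

$$t^{1/d_2^-}\exp\big(-(t^{1-\theta'}-1)/(2K)\big),$$

which is summable in $t$. ∎

It remains to choose the levels. The random offset in part (b) is the standard device from online bidding (Chrobak et al., 2008).

**Theorem 3.** *Both of the following algorithms are sound and almost Boltzmann.*

*(a) Let $h$ be a target with $h(x)=O(e^{ax})$ for some $a<1$. On every instance, the basic version with $\ell_j=h^j(1)$ has*

$$\mathbb ER(T)=O(h(\ln T)),\qquad\mathbb E\Phi(T)\le h^*(\ln T)+O(1).$$

*(b) Let $\ell_j=e^{(j+\omega)/c}$ with $\omega$ uniform on $[0,1]$. The thrifty version has regret $O(\ln T)$ on every instance. If $\mu_2>\mu_3$, then*

$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\ln T}\le\frac{\Gamma(c)}\theta,\qquad\mathbb E\Phi(T)\le c\ln\ln T+O(1).$$

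*Proof.* For $\ln T\ge1$, we have $\ell(T)\le h(\ln T)$ in (a) and $\ell(T)\le e^{1/c}\ln T$ in (b). Lemmas 6–8 then give everything except the constant in (b).

In (b), $\ell(T_0)=O(L)$. Lemma 7 at time $T_0$, its bound on bad steps, and (6) show that early steps contribute $O(1)$ expected regret.

In late steps, arm 2 is the runner-up. Once $\tau_2\ge\ln T/(\theta d_2^-)$, sweeps up to time $T$ omit it, and each Boltzmann round pulls it with probability at most $1/T$.

Sweeps omit an arm $k\ge3$ once $\tau_k\ge\ell(T)/(\theta d_k^-)$. Boltzmann rounds have $\eta\ge\theta\ln t$, so late ones satisfy $p_k(t)\le t^{-\delta}p_2(t)$ with $\delta=\theta(\mu_2-\mu_3-2\epsilon)$. These probabilities have a finite expected sum because $\mathbb E\tau_2(T)=O(\ln T)$. Therefore

$$\mathbb ER(T)\le\frac{\Delta_2\ln T}{\theta d_2^-}+\sum_{k\ge3}\frac{\Delta_k\,\mathbb E\ell(T)}{\theta d_k^-}+O(1).$$

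Finally, $c\ln(\ell(T)/\ln T)$ is uniform on $[0,1]$, so $\mathbb E\ell(T)=c(e^{1/c}-1)\ln T$. Let $\epsilon\downarrow0$. ∎

Part (a) matches Theorem 1. Since $\theta$ can be arbitrarily close to one, part (b) shows that the constant in Theorem 2 cannot be raised.

### 3.3 Analysis of Algorithms 2 and 3

We next show that the barriers in Corollary 1 are tight.

**Theorem 4.** *Algorithm 2 has $\mathbb ER(T)=O(T^\rho\ln^2T)$ on every instance.*

*Proof.* Let $Z_n=\sqrt n\,\max_k\sup_{m\ge n}|\hat\mu_{k,m}-\mu_k|$. By (2), $\sup_n\mathbb Ee^{4Z_n}<\infty$. While $\min_k\tau_k=n$, we have

$$p_k\ge K^{-1}e^{-2Z_n-\sqrt n\Delta_K}\ \text{ for all }k,\qquad p_k\le e^{2Z_n-\sqrt n\Delta_2}\ \text{ for }k\ne1.$$

This stage is over by the time every arm has been pulled once more. Given the reward sequences, its expected length is thus at most $K^2e^{2Z_n+\sqrt n\Delta_K}$. Hence

$$\mathbb ER(T)\le K+O(1)\sum_{n\ge1}e^{-\sqrt n\Delta_2}\min\{T,e^{\sqrt n\Delta_K}\}.$$

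Each term with $n\le(\ln T/\Delta_K)^2$ is at most $T^\rho$. The remaining terms sum to $O(T^\rho\ln T)$. ∎

With two arms, even the $\ln^2T$ barrier disappears.

**Theorem 5.** *Algorithm 3 has $\mathbb ER(T)\le(w_2+o(1))\ln T$.*

*Proof.* We use $\epsilon,L,M,y$ and $\mathbb E'$ from Section 3.2. Arm 1 is pulled at most once while $\tau_1=m$. So rounds with $\tau_1=m$ and $p_2\le Qp_1$ contain at most $Q$ expected pulls of arm 2. At a cost of $L+1$ pulls, we may assume that arm 2 is settled. There are three cases.

*Case 1: $\tau_1=m\le L$.* Write $x_n=\hat\mu_{1,n}$, and let $\kappa(x,x')=d(x,x')/(x'-x)$ for $x<x'$. By convexity of $d$, the function $\kappa$ is nonincreasing in $x$ and nondecreasing in $x'$.

Every candidate recorded so far is at most $L^{3/4}$, unless it is of the second kind and the leader was then settled. That leader must be arm 2, so such a candidate is at most $n\kappa(x_n,y)$ for some $n\le m$ with $x_n<y$. Considering $x_m\ge x_n$ and $x_m<x_n$ separately gives

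$$n\,\kappa(x_n,y)\,(y-x_m)_+\le M.$$

Thus $p_2/p_1\le e^{L^{3/4}}+e^M$. This case contributes at most $L(e^{L^{3/4}}+e^M)$ pulls. Its expectation is finite by Lemma 6 and Hölder's inequality.

*Case 2: $\tau_1=m>L$ and $\tau_2^2>m$.* Here $\eta\ge m^{1/4}$, so $p_2/p_1\le e^{-m^{1/4}\Delta_2/2}$. This is summable over $m$.

*Case 3: $\tau_1>L$ and $\tau_1\ge\tau_2^2$.* The second candidate gives

$$p_2\le\exp\big(-\min\{\tau_2^{3/2}\Delta_2/2,\ \tau_2d_2^-\}\big).$$

For large $T$, this is at most $1/T$ once $\tau_2\ge\ln T/d_2^-$.

Altogether $\mathbb E\tau_2(T)\le\ln T/d_2^-+O(1)$. Let $\epsilon\downarrow0$. ∎

### 3.4 Analysis of Algorithm 4

The same phase count governs graph-structured feedback.

**Theorem 6.** *For every undirected $G$ and $\alpha>0$, Algorithm 4 has*

$$\mathbb ER(T)\le(1+o(1))\,\beta(G)\ln^{1+\alpha}T,\qquad\Phi(T)\le\frac{\ln\ln\ln T}{\ln(1+\alpha)}+O(1).$$

*Conversely, suppose $\mu_2>\mu_3$ and some arm $k\ge3$ is adjacent to neither arm 1 nor arm 2. Every sound almost Boltzmann algorithm with regret $O(\ln^{1+\alpha}T)$ on this instance has*

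$$\mathbb E\Phi(T)\ge(1-o(1))\frac{\ln\ln\ln T}{\ln(1+\alpha)}.$$

*Proof.* Phase $j$ starts by time $T$ only if $x_j\le\ln T$, which gives the phase count. Since $x_{j+1}/x_j\to\infty$, these phases use at most $(1+o(1))\beta(G)\ln^{1+\alpha}T$ pulls.

The set $\xi$ reveals every arm. For large $j$, in a Boltzmann round $t$ between phases $j$ and $j+1$, each arm therefore has at least

$$x_j^{1+\alpha}=e^{\alpha j-1}x_{j+1}\ge e^{\alpha j-1}\ln t$$

observations. By (2), all estimates are within $\Delta_2/4$ except with probability $O(t^{-2})$. When they are, a suboptimal pull has probability at most $Ke^{-\sqrt t\Delta_2/2}$. So Boltzmann rounds contribute $O(1)$ regret.

For the converse, let $o_k(T)$ count observations of arm $k$. Lemma 1 holds for observation counts, since $o_k\ge\tau_k$ and the log-likelihood ratio is now $\Lambda_{o_k(T)}$. Lemma 2 is unchanged. As in Lemma 3, arms $3,\dots,K$ are pulled in only finitely many quiet rounds. Only these arms reveal arm $k$, so almost surely, for large $t$,

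$$\gamma\ln t^+\le o_k(4t)\le R(4t)/\Delta_2.$$

Markov's inequality gives the conclusion of Lemma 5, and the proof of Theorem 1 applies. ∎

## 4 Conclusion

ABE's regret guarantee survives when its $\log_2T$ exploration phases are cut to $\ln\ln\ln T/\ln(1+\alpha)$. For $\alpha<1$ and at least three arms, no data-dependent choice of phases or learning rates improves this leading term. Logarithmic regret has the exact price $\Gamma(c)$, and only two-armed problems admit it without interruptions.

All of these results are asymptotic for a fixed instance. We have not determined the constant that replaces $\Gamma(c)$ when several arms tie for second place.
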